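# Identifying Agent-Specific Effects: A Short Proof via Response Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual agent-specific effects (cf-ASE) measure how much of an action's effect on an outcome is carried by the later actions of a chosen group of agents. Triantafyllou, Sukovic, Mandal and Radanovic proved that cf-ASE is identifiable in multi-agent Markov decision processes when each mechanism is weakly monotone in its noise. We give a short, self-contained proof of their theorem. The responses of all mechanisms to all inputs form one finite random table, and every counterfactual can be read from it. Under monotonicity, the distribution function of this table is a product of minima of conditional probabilities. The same argument covers their more general result on fixed path-specific effects.

## 1 Introduction

To hold several decision makers accountable for a joint outcome, one needs to know how each would have reacted to a different choice by another. Suppose that an AI proposes a treatment, a clinician reviews it, and the patient does badly. Another proposal might have helped directly, or only by changing what the clinician did next. Triantafyllou et al. (2024a), henceforth TSMR, introduced cf-ASE to isolate the second possibility. Their main result, Theorem 4.3 of that paper, says that cf-ASE is identifiable under *noise monotonicity*.

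The difficulty is that cf-ASE involves three worlds that share their noise and pass values to one another. TSMR first translate it into a generalized path-specific effect. They then unroll that effect into counterfactual factors and identify each factor. This takes five lemmas, an unrolling algorithm and three auxiliary causal models.

We leave the effect unexpanded and identify the distribution of one object from which all three worlds are computed. This gives the following.

**Identifiability.** (Section 4) We prove the theorem of TSMR using only independence and the fact that lower sets of the real line are nested. The entire proof is Appendix B, and it relies on no cited result.

**Scope.** (Section 4) As in TSMR, the orderings and the conditional distributions are treated as given. Two examples show that both conventions are needed. We also bound the ambiguity that remains when some parent values are never observed.

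**Connection to Path-Specific Effects.** (Section 5) We recover the more general result from which TSMR deduce their theorem, with the same hypotheses.

### 1.1 Related Work

The closest work is TSMR, to whom the definitions and the theorem are due. We know of no other proof. The follow-up by Triantafyllou et al. (2024b) cites the original one. Earlier results of Lu et al. (2020) and Nasr-Esfahany et al. (2023) assume strictly monotone or bijective mechanisms.

Our first ingredient is the *response function* representation of Balke and Pearl (1994), developed further by Zhang et al. (2022). De Lara (2025) builds a general theory of such representations for Markovian models, using random processes, with comonotonic responses among the examples. Finite domains let us do without that theory. Zhou and Sun (2026) use independent response vectors to bound counterfactuals given a complete factual record.

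Our second ingredient is the classical fact that the distribution function of a *comonotonic* vector is the minimum of its marginal distribution functions, the Fréchet–Hoeffding upper bound (see Dhaene et al., 2002). Kawakami and Tian (2026) use it to identify the joint distribution of two potential outcomes. Lemma 4.4 of TSMR is a version of it for point probabilities.

Neither ingredient is new. Our contribution is to apply them to the whole model at once, which removes the need to analyze the effect itself.

## 2 Framework and Preliminaries

We work in the setting of TSMR.

### 2.1 Structural Causal Models

A structural causal model (SCM) $M$ has a finite set $\mathbf V$ of observable variables, a causal graph on $\mathbf V$, and for each $Z\in\mathbf V$ a structural equation
$$Z:=f^Z(Pa^Z,U^Z).$$
Here $Pa^Z$ is the tuple of parents of $Z$, $U^Z$ is a noise variable, and $f^Z$ is measurable. An *input* is a pair $(Z,p)$ with $p\in\mathrm{dom}\{Pa^Z\}$. A variable without parents has a single input.

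**Assumptions.** The graph is acyclic and the observable variables have finite domains. The noise variables are real-valued and mutually independent.

**Distributions.** The *conditional distribution* at the input $(Z,p)$ is
$$P(Z=z\mid p):=P\big(f^Z(p,U^Z)=z\big).\tag{1}$$
The parents of $Z$ are functions of noise variables other than $U^Z$, so they are independent of $U^Z$. Hence (1) equals the observational probability $P(Z=z\mid Pa^Z=p)$ whenever $P(Pa^Z=p)>0$.

**Identifiability.** A quantity is *identifiable* in a class of SCMs if it has the same value in any two members with the same graph, domains and conditional distributions. When all parent values have positive probability, having the same conditional distributions is equivalent to having the same observational distribution $P(\mathbf V)$. Section 4 also treats the remaining case.

### 2.2 Multi-Agent Markov Decision Processes

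A multi-agent Markov decision process (MMDP) has agents $1,\dots,n$, a finite horizon $h$, an initial distribution $\sigma$ and transition probabilities $T$. Agent $i$ follows a policy $\pi_i$. An *MMDP-SCM* represents these by the equations
$$S_0:=f^{S_0}(U^{S_0}),\qquad A_{i,t}:=f^{A_{i,t}}(S_t,U^{A_{i,t}}),\qquad S_{t+1}:=f^{S_{t+1}}(S_t,A_{1,t},\dots,A_{n,t},U^{S_{t+1}})$$
for $0\le t<h$, with conditional distributions $\sigma$, $\pi_i$ and $T$, respectively.

A *trajectory* $\tau$ is a value of $\mathbf V$ that has positive probability. We write $\tau(Z)$ for its $Z$-coordinate.

## 3 Formalizing Agent-Specific Effects

Fix a trajectory $\tau$, an action variable $A_{i,t}$, an action $a$, and a non-empty set $\mathbf N$ of agents. Fix also a state variable $Y$ later than $A_{i,t}$, and a value $y$. Consider three worlds driven by the same noise.

- The **factual world** $\mathbf V$ has no interventions.
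- The **alternative world** $\mathbf V^{\mathrm{alt}}$ sets $A_{i,t}$ to $a$.
- The **mixed world** $\mathbf V^{\mathrm{mix}}$ sets $A_{i,t}$ to $\tau(A_{i,t})$. For every $t'>t$, it sets $A_{j,t'}$ to $A^{\mathrm{alt}}_{j,t'}$ if $j\in\mathbf N$, and to $\tau(A_{j,t'})$ if $j\notin\mathbf N$.

In each world, every other variable follows its structural equation, applied to its parents in that world. Definition 3.2 of TSMR, with its interventions written out, is the following.

**Definition 3.1 (cf-ASE).** The counterfactual $\mathbf N$-specific effect of $do(A_{i,t}:=a)$ on $Y=y$ is
$$\text{cf-ASE}^{\mathbf N}_{a}(y\mid\tau)_M=P\big(Y^{\mathrm{mix}}=y\mid \mathbf V=\tau\big)-\mathbf 1\{\tau(Y)=y\}.\tag{2}$$

In the opening example, $\mathbf N$ consists of the clinician. In the mixed world the AI repeats its factual proposals, while the clinician acts as they would have after the other proposal.

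## 4 Identifiability Results

Without further assumptions, cf-ASE is not identifiable. TSMR impose the following condition, which they trace to Pearl (2009) in the binary case.

**Definition 4.1 (Noise Monotonicity).** A variable $Z$ is *noise-monotonic* with respect to a total ordering $\le_Z$ of its domain if $f^Z(p,u)\le_Z f^Z(p,u')$ for all parent values $p$ and all noise values $u<u'$.

**Theorem 4.2 (TSMR, Theorem 4.3).** *Fix a total ordering $\le_Z$ for each variable $Z$. Then cf-ASE is identifiable among the MMDP-SCMs in which each $Z$ is noise-monotonic with respect to $\le_Z$. That is, if two such models $M$ and $M'$ have the same graph, domains and conditional distributions, then*
$$\text{cf-ASE}^{\mathbf N}_{a}(y\mid\tau)_M=\text{cf-ASE}^{\mathbf N}_{a}(y\mid\tau)_{M'}$$
*for every trajectory $\tau$ and every choice of $A_{i,t}$, $a$, $\mathbf N$, $Y$ and $y$.*

The mechanisms need not be invertible. The noise distributions are arbitrary: they may have atoms, and they may differ between $M$ and $M'$.

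The proof uses the *response table* $R$, which has one entry for each input:
$$R^Z(p):=f^Z(p,U^Z).$$
A *table* $r$ is any choice of a value $r^Z(p)\in\mathrm{dom}\{Z\}$ for each input, so there are finitely many tables. We write $r'\le r$ if $r'^Z(p)\le_Z r^Z(p)$ at every input.

**Lemma 4.3.** *If each variable $Z$ of an SCM is noise-monotonic with respect to $\le_Z$, then for every table $r$,*
$$P(R\le r)=\prod_{Z\in\mathbf V}\ \min_{p}\ P\big(Z\le_Z r^Z(p)\mid p\big).\tag{3}$$
*Consequently, the orderings and the conditional distributions determine the distribution of $R$.*

Theorem 4.2 follows because all three worlds are computed by looking up entries of $R$. Nothing in the rest of this section is needed for that proof.

Our statement spells out two conventions of TSMR. First, the orderings are shared by the models being compared. Their identification formula uses given orderings, and their Theorem 5.1 states this requirement explicitly. Second, the conditional distributions are available at all parent values, since their Lemma 4.4 conditions on arbitrary ones. Without either convention the statement would be false.

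**Proposition 4.4.** *In each of the following cases, there are two MMDP-SCMs with the same graph and observational distribution in which the same cf-ASE equals $0$ and $1$, respectively.*

*(a) All parent values have positive probability, and the models are noise-monotonic with respect to different orderings.*

*(b) The models are noise-monotonic with respect to the same orderings, and some parent values have probability zero.*

Part (a) agrees with the sensitivity to orderings that TSMR observe experimentally. Despite part (b), a counterfactual needs information only about the entries that it reads. To state this, call a *query* any terminating deterministic procedure that reads entries of a table one at a time and then answers yes or no. Testing whether $Y^{\mathrm{mix}}=y$ is an example.

**Proposition 4.5.** *Let $M$ and $M'$ be SCMs with the same graph and domains, and let $\mathbf v$ be a value of $\mathbf V$ with positive probability in $M$. Let $J$ be a set of inputs that contains every factual input $(Z,\mathbf v(Pa^Z))$. Suppose that:*

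1. *the conditional distributions of $M$ and $M'$ agree on $J$;*
2. *each variable with more than one input in $J$ is noise-monotonic in both models, with respect to the same ordering.*

*Given a query, let $\varepsilon$ be the probability, conditional on $\mathbf V=\mathbf v$, that it reads an entry of $R$ outside $J$. Then $\varepsilon$ is the same in both models, and the two conditional probabilities of the answer yes differ by at most $\varepsilon$.*

For instance, let $J$ be the set of inputs with $P(Pa^Z=p)>0$. Under noise monotonicity with given orderings, any observational distribution then determines $\varepsilon$, and it determines cf-ASE to within $\varepsilon$. It determines cf-ASE exactly if the counterfactual worlds almost surely use only inputs that can be observed.

## 5 Connection to Path-Specific Effects

TSMR derive their theorem from a result on *counterfactual fixed path-specific effects* (cf-FPSE) in general SCMs. Our proof does not pass through this notion, but it applies to it as well.

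Fix variables $X,Y$, values $x,y$, a realization $\mathbf v$ of positive probability, and disjoint sets of edges $g,g^*$. Consider again three worlds with shared noise. The first sets $X:=x$, and the second sets $X:=\mathbf v(X)$. The third sets $X:=\mathbf v(X)$ and evaluates every other structural equation as follows. A parent is taken from the first world if its edge lies in $g$, from the second if its edge lies in $g^*$, and from the third otherwise. The cf-FPSE is the probability that $Y=y$ in the third world, given $\mathbf V=\mathbf v$, minus $\mathbf 1\{\mathbf v(Y)=y\}$.

**Corollary 5.1 (TSMR).** *Let $\mathbf W$ be the set of variables that are both descendants of $X$ and ancestors of $Y$, where each variable counts as its own descendant and ancestor. Then cf-FPSE is identifiable among the SCMs in which the variables in $\mathbf W$ are noise-monotonic with respect to given orderings.*

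## 6 Conclusion

Noise monotonicity fixes the joint distribution of the responses of each mechanism, and independence then fixes the distribution of the whole table. The identifiability of cf-ASE therefore does not depend on the number of worlds or on how they exchange values.

**Future work.** The set of tables is exponentially large, so our proof is not an efficient way to compute cf-ASE. The sampling algorithm of TSMR serves that purpose. It would also be useful to replace the error bound in Proposition 4.5 by sharp bounds for each query.

## A List of Appendices

- Appendix B proves Lemma 4.3 and Theorem 4.2. It does not use the later appendices.
- Appendix C proves Proposition 4.4.
- Appendix D proves Proposition 4.5 and Corollary 5.1.

## B Proofs of Lemma 4.3 and Theorem 4.2

*Proof of Lemma 4.3.* Fix a table $r$ and a variable $Z$. For each parent value $p$, let
$$D_p=\{u: f^Z(p,u)\le_Z r^Z(p)\}.$$
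By noise monotonicity, if $D_p$ contains a noise value, then it contains all smaller ones. These sets are therefore nested: if we had $u\in D_p\setminus D_q$ and $u'\in D_q\setminus D_p$, the smaller of $u$ and $u'$ would lie in both sets, a contradiction. The intersection of finitely many nested sets is the smallest of them, so by (1),
$$P\Big(U^Z\in\bigcap_p D_p\Big)=\min_p P(U^Z\in D_p)=\min_p P\big(Z\le_Z r^Z(p)\mid p\big).$$
We have $R\le r$ exactly when the event on the left occurs for every $Z$. The noise variables are independent, so multiplying over $Z$ gives (3).

Finally,
$$P(R=r)=P(R\le r)-\sum_{r'\le r,\ r'\ne r}P(R=r').$$
By induction on the number of tables below $r$, formula (3) determines every $P(R=r)$. ∎

*Proof of Theorem 4.2.* Compute the factual, alternative and mixed worlds in that order, each in a causal order of its variables. Every step does one of three things:

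- it assigns a prescribed constant;
- it copies a value that has already been computed;
- it evaluates $f^Z(p,U^Z)=R^Z(p)$ at a parent value $p$ that has already been computed.

Hence $(\mathbf V,Y^{\mathrm{mix}})$ is a function of $R$, and it is the same function in $M$ and $M'$. By Lemma 4.3, $R$ has the same distribution in both models. So does $(\mathbf V,Y^{\mathrm{mix}})$, and therefore (2) has the same value in both. ∎

## C Proof of Proposition 4.4

*Proof.* Take one agent, horizon $2$, states and actions in $\{0,1,2\}$, and transitions $S_{t+1}:=A_t$. Let $\mathbf N=\{1\}$, $Y=S_2$ and $y=1$, and consider $do(A_0:=1)$. Then $S_1^{\mathrm{alt}}=1$, so
$$Y^{\mathrm{mix}}=A_1^{\mathrm{alt}}=f^{A_1}(1,U^{A_1}).$$

(a) Let $S_0:=U^{S_0}$ be uniform on $\{0,1,2\}$, and let each $U^{A_t}$ be uniform on $\{1,2,3,4\}$. Define $f^{A_t}(s,u)$ for $u=1,2,3,4$ as follows.

| | $s=0$ | $s=1$ | $s=2$ |
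|---|---|---|---|
| $M$ | $0,0,1,2$ | $0,1,1,2$ | $0,1,2,2$ |
| $M'$ | $0,0,2,1$ | $0,2,1,1$ | $0,2,2,1$ |

The states are noise-monotonic for the usual ordering. The actions are noise-monotonic for $0<1<2$ in $M$, and for $0<2<1$ in $M'$. In state $s$, both models choose action $s$ with probability $1/2$ and each other action with probability $1/4$. Thus their observational distributions agree, and all parent values have positive probability.

Let $\tau$ be the trajectory $(S_0,A_0,S_1,A_1,S_2)=(0,0,0,2,2)$. In $M$ it forces $U^{A_1}=4$, so $Y^{\mathrm{mix}}=2$ and cf-ASE is $0$. In $M'$ it forces $U^{A_1}=3$, so $Y^{\mathrm{mix}}=1$ and cf-ASE is $1$.

(b) Let $S_0:=0$. Put $A_t:=2S_t \bmod 3$ in $M$, and $A_t:=S_t$ in $M'$. No mechanism uses its noise, so both models are noise-monotonic for every ordering. Both produce only the all-zero trajectory. We have $Y^{\mathrm{mix}}=2$ in $M$ and $Y^{\mathrm{mix}}=1$ in $M'$, so cf-ASE is again $0$ and $1$, respectively. ∎

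## D Proofs of Proposition 4.5 and Corollary 5.1

*Proof of Proposition 4.5.* Let $R_J$ consist of the entries of $R$ indexed by $J$. Give each variable that has only one input in $J$ an arbitrary ordering, the same in both models. The proof of Lemma 4.3 applies to $R_J$, with $p$ restricted to the values for which $(Z,p)\in J$. Indeed, monotonicity was used only to show that the sets $D_p$ are nested, and this is automatic when there is just one. Hence $R_J$ has the same distribution in both models.

The event $\mathbf V=\mathbf v$ holds exactly when $R^Z(\mathbf v(Pa^Z))=\mathbf v(Z)$ for every $Z$, so it is determined by $R_J$. Now run the query, but abort as soon as it asks for an entry outside $J$. The result is yes, no or abort, and it too is determined by $R_J$.

Conditional on $\mathbf V=\mathbf v$, the probability $q$ that this run ends in yes and the probability $\varepsilon$ that it aborts are therefore common to both models. In each model, the full query answers yes with conditional probability in $[q,q+\varepsilon]$. ∎

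*Proof of Corollary 5.1.* Let $J$ consist of all inputs of the variables in $\mathbf W$, together with all factual inputs. Let the query compute the three worlds on the ancestors of $Y$ only, and test whether $Y=y$ in the third.

Suppose that $\mathbf V=\mathbf v$. The parents of a non-descendant of $X$ are also non-descendants of $X$. By induction in causal order, each such variable has its factual value in every world, and only its factual input is read. Every other ancestor of $Y$ belongs to $\mathbf W$. Thus the query never leaves $J$, and Proposition 4.5 applies with $\varepsilon=0$. ∎
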